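# Consistency of resampled portfolio estimators: the critical resampling length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Michaud's resampled portfolio averages Markowitz portfolios computed from simulated samples. We ask how long these samples may be if the average is to be strongly consistent for every continuous and strongly consistent estimator applied to them. We consider elliptical markets, a regular resampling distribution (for example normal or Student-t) and objectives with positive weight on risk. Let the ratio of simulated to historical sample length tend to $c$. If the historical estimator is almost surely asymptotically linear, the critical value of $c$ is its efficiency relative to the resampling model. Below this value consistency is always inherited. Above it, consistency can fail in any prescribed market, but for finite $c$ each estimator fails only on a Lebesgue null set of markets. If the sample covariance is used, and either $c=\infty$, or $c>0$ and fourth moments are infinite, consistency can fail in almost every market. Normal returns with normal resampling, sample moments and equal lengths are exactly critical, and consistency can fail there as well.

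**Keywords:** portfolio optimization, resampling, parametric bootstrap, strong consistency

**AMS subject classification:** 62F40, 62F12, 62P05, 60F15

## 1 Introduction

Portfolio resampling, which goes back to Jorion [10] and Michaud [12], involves two estimators. An *outer* estimator fits mean and covariance to $S$ historical returns. Samples of length $m$ are then simulated from the fitted model, an *inner* estimator is applied to each, and the resulting Markowitz portfolios are averaged. The customary choice is $m=S$, although Michaud and Michaud [12] treat $m$ as a free parameter expressing confidence in the inputs. In this paper we determine the lengths $m$ for which the average inherits strong consistency from the inner estimator.

The answer depends on $c=\lim m/S$ and on the efficiency $c^*$ of the outer estimator. Under the regularity assumptions of Section 2, our main results are Theorems 3.5, 4.2, 4.5 and 5.2:

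| Regime | The resampled portfolio is |
|---|---|
| $c<c^*$ | consistent for every inner estimator |
| $c^*<c<\infty$ | inconsistent in a given market for some inner estimator, but consistent in almost every market for each one |
| sample covariance, with $c=\infty$ or with $c>0$ and infinite fourth moments | inconsistent in almost every market for some inner estimator |

For instance, for $n$ assets with Student-t returns with $\nu>4$ degrees of freedom, sample moments and normal resampling, $c^*=(\nu-4)/(\nu+n-2)$.

The closest work in the portfolio literature is Schöttle and Werner [16], whose framework we use. They allow any elliptical resampling distribution and any continuous, strongly consistent inner estimator, and their Theorem 5.6 asserts strong consistency for $m=S$. This is correct for the L-estimates which they list, but Example 4.3 below shows that it is false in the stated generality.

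In the bootstrap literature, Putter and van Zwet [14, 15] obtain consistency outside a set of the first category and point out that such a set can be large. For locally asymptotically normal models, Beran [3], building on work of Le Cam, relates bootstrap convergence in probability to local asymptotic equivariance, with exceptions on a null set. The usual remedy for exceptions is $m/S\to0$, see Bickel, Götze and van Zwet [4]. For convergence in probability, our question is settled for finite $c$ by Le Cam's contiguity, see [18]. Along a sample path, however, the estimation error is infinitely often of order $\sqrt{\log\log S/S}$, so contiguity requires $m=O(S/\log\log S)$. This scale also appears in the almost sure results of Arcones and Giné [1] for the mean.

Our contribution is thus threefold. First, we show that a fixed fraction of $S$ suffices for transferring an almost sure statement to the resampling model, and we identify the sharp fraction. Second, we prove that in our setting the parametric bootstrap of any statistic with a limit law at rate $\sqrt m$ converges *almost surely* at almost every parameter. Third, we show that for sample moments and $0<c<\infty$, finite fourth moments are necessary and sufficient for consistency to be inherited in almost every market. We are not aware of earlier versions of these results.

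Section 2 sets up the model. Section 3 treats short resamples, Section 4 resamples beyond the critical length, and Section 5 fat tails and very long resamples.

## 2 Mathematical framework

This section describes the market and the resampling procedure, and introduces the constant $c^*$.

### 2.1 Market setting

There are $n\ge2$ assets. A *market* is a point $\theta=(\mu,\Sigma)$ of the open convex set

$$\Theta=\{(r,C): r\in\mathbb R^n,\ C\text{ positive definite}\}\subset\mathbb R^d,\qquad d=n(n+3)/2.$$

"Almost every market" refers to Lebesgue measure, and $|\cdot|$ is the Euclidean norm. *Consistent* always means strongly consistent.

**Assumption 2.1.** *Under $\mathbf P_\theta$ the historical returns $R_1,R_2,\dots$ are i.i.d. elliptical with a fixed generator $\psi$, possess a density, and have mean $\mu$ and covariance $\Sigma$. The feasible set $X\subset\{x:x^T\mathbf 1=1\}$ is convex and compact and contains more than one point. The trade-off parameter $0\le\lambda<1$ is fixed.*

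The Markowitz portfolio is

$$x^*(r,C)=\arg\min_{x\in X}\ (1-\lambda)\sqrt{x^TCx}-\lambda x^Tr .$$

The objective is strictly convex on $X$. Hence $x^*$ is well defined and continuous on $\Theta$, see [16], Theorem 3.4.

### 2.2 Resampling with variable length

Under $\mathbf Q_\theta$ the simulated returns $Y_1,Y_2,\dots$ are i.i.d. elliptical with a fixed generator $\hat\psi$ and with mean and covariance given by $\theta$. We write $q_\theta$ for their density and $\mathbf E_\theta$ for expectation under $\mathbf Q_\theta$.

**Assumption 2.2.** *The density generator of $q_\theta$ is positive, continuous and decreasing on $[0,\infty)$. For each $\theta$ there is a square integrable score $\ell$ with*

$$q_{\theta+v}/q_\theta=1+v^T\ell+o(|v|)\quad\text{in }L^2(q_\theta)\text{ as }v\to0,\tag{2.1}$$

*and the Fisher information $J(\theta)=\mathbf E_\theta[\ell\ell^T]$ is positive definite.*

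This covers the normal distribution and the Student-t distributions with finite variance. Assumptions 2.1 and 2.2 are in force throughout, and we put $\|v\|_\theta^2=v^TJ(\theta)v$.

**Proposition 2.3.** *For every compact $K\subset\Theta$ there is $L_K$ such that for all $m$, all $\theta,\theta'\in K$ and all measurable $f=f(Y_1,\dots,Y_m)$ with $|f|\le1$,*

$$|\mathbf E_\theta f-\mathbf E_{\theta'}f|\le L_K\sqrt m\,|\theta-\theta'|.\tag{2.2}$$

*Proof.* Let $\alpha$ be the $L^2(q_\theta)$-norm of $q_{\theta'}/q_\theta-1$. The likelihood ratio of $m$ observations has variance $(1+\alpha^2)^m-1$, which is at most $2m\alpha^2$ if $m\alpha^2\le1$. So the left side is at most $2\min(1,\sqrt m\,\alpha)$. An affine change of the observations carries $\theta$ to $(0,I)$ and preserves $\alpha$. Therefore (2.1) gives $\alpha=O(|\theta-\theta'|)$ as $|\theta-\theta'|\to0$, uniformly on $K$. □

**Definition 2.4.** *An* inner estimator *is a sequence of continuous maps $T_m:(\mathbb R^n)^m\to\Theta$ such that, for every $\theta\in\Theta$, $T_m(Y_1,\dots,Y_m)\to\theta$ holds $\mathbf Q_\theta$-almost surely. An* outer estimator *is a consistent estimator $\hat\theta_S$ based on $R_1,\dots,R_S$. Given lengths $m_S\to\infty$ with $m_S/S\to c\in[0,\infty]$, the* resampled portfolio *is*

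$$x_{re,S}=h_{m_S}(\hat\theta_S),\qquad h_m(\theta)=\mathbf E_\theta[x^*(T_m)].$$

For $m_S=S$ this is the procedure of [16], Definition 5.1.

### 2.3 Efficiency of the outer estimator

**Definition 2.5.** *The outer estimator is* asymptotically linear *at $\theta$ if*

$$\hat\theta_S-\theta=\frac1S\sum_{s=1}^S\phi(R_s)+o(S^{-1/2})\qquad\mathbf P_\theta\text{-almost surely},$$

*where $\phi(R_1)$ is centered with finite covariance matrix $\Gamma\neq0$. With $\Lambda$ the largest eigenvalue of $J(\theta)\Gamma$, its* efficiency *is $c^*(\theta)=1/\Lambda$.*

The sample mean has such an expansion. So does the sample covariance if $\mathbf E|R_1|^4<\infty$, the remainder being $O(\log\log S/S)$. For smooth positive marginal densities, the median and quartile estimators have one by Bahadur [2].

**Example 2.6.** Consider normal resampling, so that

$$\|(v,V)\|_\theta^2=v^T\Sigma^{-1}v+\tfrac12\operatorname{tr}\big((\Sigma^{-1}V)^2\big).$$

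Let the returns have finite excess kurtosis $3\kappa\ge0$. We combine the sample covariance with an estimator of $\mu$ whose influence function is odd about $\mu$ and has covariance $\Gamma_\mu$. By symmetry $\Gamma$ is block diagonal. For a standardized return $Z$ and symmetric $A$, the elliptical fourth moments (see Muirhead [13]) give

$$\operatorname{Var}(Z^TAZ)=2(1+\kappa)\operatorname{tr}(A^2)+\kappa(\operatorname{tr}A)^2 .$$

The ratio of this to the squared dual norm $2\operatorname{tr}(A^2)$ is maximal at $A=I$. Hence

$$\Lambda=\max\big\{\operatorname{eig}_{\max}(\Sigma^{-1}\Gamma_\mu),\ 1+(n+2)\kappa/2\big\}.$$

With the sample mean, $c^*=1$ for normal returns. For Student-t returns, $\kappa=2/(\nu-4)$ and $c^*=(\nu-4)/(\nu+n-2)$. With componentwise medians and uncorrelated normal returns, $c^*=2/\pi$.

## 3 Consistency for short resamples

An inner estimator may behave badly at parameters close to the true one. We first give a criterion for the outer estimator to avoid such parameters, and then show that consistency of the inner estimator makes them sufficiently rare.

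### 3.1 Thin parameter sets

**Definition 3.1.** *Let $b>0$. A sequence of sets $G_m\subset\Theta$ is* $b$-thin *at $\theta$ if $\sum_ke^{-bu_k^2/2}<\infty$, where*

$$u_k=\inf\{\sqrt m\,\|\theta'-\theta\|_\theta:\ \theta'\in G_m,\ 2^k\le m<2^{k+1}\},\qquad\inf\emptyset=\infty .$$

We use the Fuk–Nagaev inequality of Einmahl and Li ([5], Theorem 4 of the arXiv version). For independent centered random vectors $Z_1,\dots,Z_N$ in a finite-dimensional normed space, $\rho>1$ and $t>0$,

$$\mathbf P\Big(\max_{S\le N}\Big\|\sum_{s\le S}Z_s\Big\|\ge2\,\mathbf E\Big\|\sum_{s\le N}Z_s\Big\|+t\Big)\le e^{-t^2/(2\rho\sigma^2)}+\frac{K_\rho}{t^3}\sum_{s\le N}\mathbf E\|Z_s\|^3.\tag{3.1}$$

Here $\sigma^2$ is the supremum of $\sum_s\mathbf E f(Z_s)^2$ over linear functionals $f$ of norm at most one.

**Proposition 3.2.** *Let $\hat\theta_S$ be asymptotically linear at $\theta$, and let $(G_m)$ be $b$-thin at $\theta$ with $bc<c^*(\theta)$. Then $\mathbf P_\theta$-almost surely $\hat\theta_S\notin G_{m_S}$ for all large $S$.*

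*Proof.* Write $\|\cdot\|=\|\cdot\|_\theta$ and $k(S)=\lfloor\log_2m_S\rfloor$. Choose $c'>c$ and $\rho>1$ such that $a=bc'$ satisfies $a\rho^3\Lambda\le1$. For the block $\rho^j\le S<\rho^{j+1}$, let $v_j$ be the minimum of $u_{k(S)}\sqrt{S/m_S}$. It suffices to show that almost surely, for large $j$, we have $\sqrt S\|\hat\theta_S-\theta\|<v_j$ throughout the block.

*Step 1:* We claim that $\sum_je^{-av_j^2/2}<\infty$. Every large $S$ with $k(S)=k$ satisfies $c'S\ge m_S\ge2^k$. Number the blocks by $i=0,1,\dots$, starting with the one containing $2^k/c'$. If such an $S$ lies in the $i$-th of them, then $c'S/m_S\ge\max(1,\rho^{i-1}/2)$. Apart from finitely many terms, the series is therefore bounded by

$$\sum_{k\ge k_0}\sum_{i\ge0}\exp\big(-\tfrac b2u_k^2\max(1,\rho^{i-1}/2)\big),$$

where $u_k\ge1$ for $k\ge k_0$. The inner sum is $O(e^{-bu_k^2/2})$, which proves the claim. In particular $v_j\to\infty$.

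*Step 2:* Let $N=N_j=\lfloor\rho^{j+1}\rfloor$. For $s\le N$ let $Z_s$ be $\phi(R_s)1\{\|\phi(R_s)\|\le\sqrt N\}$ minus its mean. Since $\mathbf E\|\phi\|^2<\infty$, summing geometric series gives

$$\sum_jN_j\,\mathbf P(\|\phi\|>\sqrt{N_j})<\infty,\qquad\sum_jN_j^{-1/2}\,\mathbf E\big[\|\phi\|^3;\|\phi\|\le\sqrt{N_j}\big]<\infty .$$

By the first series, almost surely no term is truncated for large $j$. The centering changes the partial sums by $O(\sqrt N)$. Moreover $\mathbf E\|\sum Z_s\|=O(\sqrt N)$ and $\sigma^2\le N\Lambda$.

For finite $v_j$ apply (3.1) with $t=v_j\sqrt N/\rho$. The right side is summable in $j$, by Step 1 and the second series. By the Borel–Cantelli lemma, for large $j$ and all $S$ in the block,

$$\sqrt S\,\|\hat\theta_S-\theta\|\le v_j/\sqrt\rho+O(1)<v_j .\qquad\square$$

The next proposition is the central step. Its proof uses the second moment of a truncated mixture of likelihood ratios, a device from minimax testing, see Ingster and Suslina [9]. Here the mixture runs over sample lengths.

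**Proposition 3.3.** *Let $B_m$ be events depending on $Y_1,\dots,Y_m$ with $\mathbf Q_\theta(B_m\text{ infinitely often})=0$, and let $\varepsilon>0$. Then the sets $G_m=\{\theta':\mathbf Q_{\theta'}(B_m)\ge\varepsilon\}$ are $b$-thin at $\theta$ for every $b>1$.*

*Proof.* Choose $0<\delta<1$ with $1+3\delta<b$. It is enough to prove that for all large integers $u$,

$$\#\{k:u_k<u\}\le e^{(1+3\delta)u^2/2}.$$

Suppose that this fails for arbitrarily large $u$. All limits below are taken along such $u$.

*Step 1:* Put $M=\lceil e^{(1+2\delta)u^2/2}\rceil$. For large $u$ we can select $M$ indices $k\ge u$ with $u_k<u$ whose mutual distances are at least $u$. They provide lengths $l_j$ and parameters $\theta_j$, $j=1,\dots,M$, with

$$l_1\ge2^u,\qquad l_{j+1}\ge2^{u-1}l_j,\qquad\sqrt{l_j}\,\|\theta_j-\theta\|_\theta\le u,\qquad\mathbf Q_{\theta_j}(B_{l_j})\ge\varepsilon .$$

In particular $\theta_j\to\theta$ uniformly in $j$. Let $a_j=q_{\theta_j}/q_\theta-1$ and $L_j=\prod_{s\le l_j}(1+a_j(Y_s))$. By (2.1), $\mathbf E_\theta a_j^2\le2u^2/l_j$. For $i<j$ and large $u$ we obtain

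$$\mathbf E_\theta[L_iL_j]=(1+\mathbf E_\theta[a_ia_j])^{l_i}\le\exp\big(2u^2\sqrt{l_i/l_j}\big)\le2.\tag{3.2}$$

*Step 2:* The function $((1+t)^{1+\delta}-1-(1+\delta)t)/t^2$ is bounded on $[-1,\infty)$ and tends to $\delta(1+\delta)/2$ as $t\to0$. As $v\to0$, (2.1) shows that $q_{\theta+v}/q_\theta-1$ tends to zero in probability, and that its square divided by $\|v\|_\theta^2$ is uniformly integrable. Hence, uniformly in $j$,

$$\mathbf E_\theta(1+a_j)^{1+\delta}=1+\big(\tfrac12\delta(1+\delta)+o(1)\big)\|\theta_j-\theta\|_\theta^2 .$$

It follows that

$$\mathbf Q_{\theta_j}(L_j>M)\le M^{-\delta}\,\mathbf E_\theta L_j^{1+\delta}\le e^{-(\delta^2/2-o(1))u^2}\to0.\tag{3.3}$$

*Step 3:* Let $\bar L=M^{-1}\sum_jL_j1\{L_j\le M\}$. Each summand has second moment at most $M$, so (3.2) gives $\mathbf E_\theta\bar L^2\le3$. With $B=\bigcup_{m\ge2^u}B_m$, (3.3) and the Cauchy–Schwarz inequality yield

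$$\varepsilon-o(1)\le\frac1M\sum_j\mathbf Q_{\theta_j}\big(B_{l_j}\cap\{L_j\le M\}\big)\le\mathbf E_\theta[\bar L1_B]\le\sqrt{3\,\mathbf Q_\theta(B)} .$$

By assumption $\mathbf Q_\theta(B)\to0$, a contradiction. □

### 3.2 Resampled portfolio estimators

Together, the two propositions give an almost sure counterpart of contiguity.

**Theorem 3.4.** *Let $\hat\theta_S$ be asymptotically linear at $\theta$ and let $c<c^*(\theta)$. If $B_m$ depends on $Y_1,\dots,Y_m$ and $\mathbf Q_\theta(B_m\text{ infinitely often})=0$, then $\mathbf Q_{\hat\theta_S}(B_{m_S})\to0$ holds $\mathbf P_\theta$-almost surely.*

*Proof.* Choose $b>1$ with $bc<c^*(\theta)$, and apply Propositions 3.3 and 3.2 for $\varepsilon=1,\frac12,\frac13,\dots$ □

**Theorem 3.5.** *Let $\hat\theta_S$ be asymptotically linear at $\theta$ and let $c<c^*(\theta)$. Then for every inner estimator, $x_{re,S}\to x^*(\theta)$ holds $\mathbf P_\theta$-almost surely.*

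*Proof.* By continuity of $x^*$, Theorem 3.4 applies to $B_m=\{|x^*(T_m)-x^*(\theta)|>\varepsilon\}$ for every $\varepsilon>0$. The claim follows from

$$|x_{re,S}-x^*(\theta)|\le\varepsilon+\operatorname{diam}(X)\,\mathbf Q_{\hat\theta_S}(B_{m_S}).\qquad\square$$

## 4 Resamples beyond the critical length

We now show that the bound $c^*$ cannot be improved, and that for finite $c$ the failures are confined to a null set.

### 4.1 Inconsistency in a given market

Let $\bar T_m$ consist of the sample mean and the sample covariance plus $I/m$. This is an inner estimator. By affine equivariance of the sample moments, $\bar T_m-\theta\to0$ in $\mathbf Q_\theta$-probability uniformly on compact sets. All our counterexamples modify $\bar T_m$ on rare events, in the spirit of Hodges' estimator, see [18].

**Lemma 4.1.** *Let $x^\dagger\in X$, and let $A_m$ be events depending on $Y_1,\dots,Y_m$ with $\mathbf Q_\theta(A_m\text{ infinitely often})=0$ for all $\theta\in\Theta$. Then there is an inner estimator such that, uniformly on compact sets,*

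$$h_m(\theta)=x^*(\theta)+\mathbf Q_\theta(A_m)\,(x^\dagger-x^*(\theta))+o(1).$$

*Proof.* The matrix $C=\mathbf 1\mathbf 1^T+I-x^\dagger x^{\dagger T}/|x^\dagger|^2$ is positive definite and satisfies $Cx^\dagger=\mathbf 1$. Thus $x^\dagger=x^*(\theta^\dagger)$ for $\theta^\dagger=(0,C)$.

Take increasing compact sets $K_m\subset\Theta$ whose interiors cover $\Theta$. By (2.2), the laws of $(Y_1,\dots,Y_m)$ for $\theta\in K_m$ have a finite $2^{-m-1}$-net in total variation. Lusin's theorem, applied to the sum of the measures in this net, gives a continuous $[0,1]$-valued function $\chi_m$ with $\mathbf Q_\theta(\chi_m\ne1_{A_m})\le2^{-m}$ for all $\theta\in K_m$. Put

$$T_m=(1-\chi_m)\bar T_m+\chi_m\theta^\dagger .$$

By the Borel–Cantelli lemma, under every $\mathbf Q_\theta$ we have $T_m=\bar T_m$ eventually. The expansion of $h_m$ follows from the locally uniform convergence of $\bar T_m$. □

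**Theorem 4.2.** *Let $\hat\theta_S$ be asymptotically linear at $\theta$ and let $c^*(\theta)<c<\infty$. For every $x^\dagger\in X$ there is an inner estimator such that $x^\dagger$ is $\mathbf P_\theta$-almost surely a cluster point of $(x_{re,S})$.*

*Proof.* Write $b_m=\sqrt{2\log\log m}$. By the multivariate law of the iterated logarithm ([11], Chapter 8), the cluster set of $\sqrt S(\hat\theta_S-\theta)/b_S$ is almost surely $\{\Gamma^{1/2}z:|z|\le1\}$. It contains a point $w$ with $\|w\|_\theta^2=\Lambda$. As $c\Lambda>1$, approximating $w^T\ell/\sqrt\Lambda$ in $L^2(q_\theta)$ yields a bounded function $g$ with

$$\mathbf E_\theta g=0,\qquad\mathbf E_\theta g^2=1,\qquad\beta:=\sqrt c\;\mathbf E_\theta[g\,w^T\ell]>1 .$$

Let $\eta_m\ge m^{-1/4}$ tend to zero so slowly that $\mathbf Q_{\theta'}(|\bar T_m-\theta'|>\eta_m/2)\to0$ uniformly for $\theta'$ near $\theta$. With a threshold of Hannan–Quinn type [8], define for $m\ge3$

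$$A_m=\Big\{\sum_{s\le m}g(Y_s)\ge\frac{1+\beta}2\sqrt m\,b_m,\quad|\bar T_m-\theta|\le\eta_m\Big\}.$$

Under $\mathbf Q_\theta$ the first condition eventually fails, by the law of the iterated logarithm. Under any other parameter the second one eventually fails. So Lemma 4.1 applies.

Fix a historical path and a subsequence along which $\sqrt S(\hat\theta_S-\theta)/b_S\to w$, and write $m=m_S$. By (2.1), under $\mathbf Q_{\hat\theta_S}$ the sum in $A_m$ has mean $(\beta+o(1))\sqrt m\,b_m$. Its variance is $O(m)$, and $|\hat\theta_S-\theta|=o(\eta_m)$. Chebyshev's inequality gives $\mathbf Q_{\hat\theta_S}(A_m)\to1$, and hence $x_{re,S}\to x^\dagger$ along the subsequence. □

We do not decide the case $c=c^*$ in general. The following example settles its most important instance.

**Example 4.3.** Let both generators be normal, let $\hat\theta_S$ be the maximum likelihood estimator and let $m_S=S$. Then $c=c^*=1$. Let $t_m$ be $\sqrt m$ times the ratio of sample mean to sample standard deviation of the first asset, and put

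$$A_m=\{b_m+1\le t_m\le b_m+2\}.$$

If the first asset has nonzero mean, $|t_m|$ grows like $\sqrt m$. If its mean is zero, $t_m$ differs from a standardized Gaussian sum by $o(1)$ almost surely. By the Kolmogorov–Erdős test (see Feller [7]), such a sum exceeds a positive increasing sequence $z_m$ infinitely often with probability one or zero according as $\sum m^{-1}z_me^{-z_m^2/2}$ diverges or converges. Taking $z_m=b_m$ and $z_m=b_m+\varepsilon$ gives

$$\limsup_m\,(t_m-b_m)=0\quad\text{almost surely}.\tag{4.1}$$

In both cases $A_m$ occurs only finitely often, and Lemma 4.1 applies.

Now consider any market with $\mu_1=0$. By (4.1), the historical statistic satisfies $t_S-b_S\to0$ along a subsequence. Under $\mathbf Q_{\hat\theta_S}$ the simulated statistic is distributed as $(t_S+Z)/\sqrt{\chi^2_{S-1}/S}$, with $Z$ standard normal. Along the subsequence, therefore,

$$\mathbf Q_{\hat\theta_S}(A_S)\to p=\mathbf P(1\le Z\le2)\approx0.136 .$$

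Thus $(1-p)x^*(\theta)+px^\dagger$ is almost surely a cluster point of the resampled portfolios.

**Remark 4.4.** For $x^\dagger\ne x^*(\theta)$ this contradicts Theorem 5.6 of [16]. The gap lies in Step 1 of the proof of Proposition 5.5 there, where a joint limit is replaced by an iterated one. The conclusion does hold, for any $m_S\to\infty$, if $T_m$ converges in probability locally uniformly in $\theta$, because then $h_m\to x^*$ locally uniformly. By equivariance this includes the sample moments and the L-estimates listed in [16].

### 4.2 Consistency in almost every market

The inner estimator in Theorem 4.2 was tailored to one market. The next theorem shows that no single inner estimator can fail on a set of positive measure.

**Theorem 4.5.** *For every inner estimator there is a Lebesgue null set $\mathcal N\subset\Theta$ with the following property. If $\theta\notin\mathcal N$, $c<\infty$ and $\hat\theta_S$ is asymptotically linear at $\theta$, then $x_{re,S}\to x^*(\theta)$ holds $\mathbf P_\theta$-almost surely. The set $\mathcal N$ does not depend on $\psi$, the outer estimator or the lengths $m_S$.*

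*Proof.* We have $h_m\to x^*$ pointwise by dominated convergence. By (2.2), Lemma 4.6 below applies to each coordinate of $h_m$. Proposition 3.2, with $b$ small enough, completes the proof. □

The lemma rests on a theorem of Marcinkiewicz, see Stein [17], Chapter I, §2.3. If $F\subset\mathbb R^d$ is closed and $\delta(y)=\operatorname{dist}(y,F)$, then

$$\int_{|y-\theta|\le1}\frac{\delta(y)}{|y-\theta|^{d+1}}\,dy<\infty\quad\text{for almost every }\theta\in F.\tag{4.2}$$

**Lemma 4.6.** *Let $f_m:\Theta\to\mathbb R$ have Lipschitz constant $L_K\sqrt m$ on each compact set $K$, and let $f_m$ converge almost everywhere to a finite limit $f$. Then for almost every $\theta$ and all $\varepsilon,b>0$, the sets $G_m=\{\theta':|f_m(\theta')-f(\theta)|>\varepsilon\}$ are $b$-thin at $\theta$.*

*Proof.* By Egorov's theorem, $\Theta$ is up to a null set a countable union of compact sets $F$ on which $f_m\to f$ uniformly. The restriction of $f$ to each $F$ is continuous. Fix $F$, a point $\theta\in F$ satisfying (4.2), and $\varepsilon>0$.

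*Step 1:* Choose $0<\rho<1/2$ such that the closed ball $K$ of radius $2\rho$ around $\theta$ lies in $\Theta$, and such that $|f_m-f(\theta)|\le\varepsilon/2$ on $F\cap K$ for large $m$. Let $k$ be large, $2^k\le m<2^{k+1}$, and $\theta'\in G_m$ with $|\theta'-\theta|\le\rho$. A point of $F$ nearest to $\theta'$ lies in $K$. The Lipschitz bound therefore gives

$$\delta(\theta')\ge\frac{\varepsilon}{2L_K\sqrt m}\ge t_k:=\frac{\varepsilon}{3L_K}2^{-k/2}.$$

*Step 2:* Let $r_k$ be the Euclidean distance from $\theta$ to $\bigcup_{2^k\le m<2^{k+1}}G_m$. Suppose that $k$ is large and $r_k<\rho$. By Step 1 and continuity of $\delta$, there is a point $y_k$ with $|y_k-\theta|\le r_k$ and $\delta(y_k)=t_k$. In particular $t_k\le r_k$.

On the ball of radius $t_k/8$ around $y_k$ we have $\frac78t_k\le\delta(y)\le\frac98t_k$ and $|y-\theta|\le2r_k$. These balls are pairwise disjoint because $9/7<\sqrt2$. Each contributes at least a fixed multiple of $(t_k/r_k)^{d+1}$ to the integral (4.2).

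For indices with $r_k\ge\rho$, the terms $(t_k/r_k)^{d+1}$ decay geometrically. Hence $\sum_{k\ge k_0}(t_k/r_k)^{d+1}<\infty$ for some $k_0$. Since $u_k$ is at least a fixed multiple of $2^{k/2}r_k$, we obtain $\sum_{k\ge k_0}u_k^{-d-1}<\infty$. This implies $b$-thinness for every $b>0$. □

The same argument yields the whole bootstrap distribution, with no smoothness or equivariance assumption on the statistic.

**Theorem 4.7.** *Let $\tau:\Theta\to\mathbb R^p$ be locally Lipschitz, let $V_m$ be measurable functions of $Y_1,\dots,Y_m$, and let $H_m(\theta)$ be the law of $\sqrt m(V_m-\tau(\theta))$ under $\mathbf Q_\theta$. Suppose that $H_m(\theta)$ converges weakly to a probability law $H(\theta)$ for almost every $\theta$. Then for all $\theta$ outside a null set, for $c<\infty$ and for every outer estimator which is asymptotically linear at $\theta$,*

$$H_{m_S}(\hat\theta_S)\to H(\theta)\quad\text{weakly, }\mathbf P_\theta\text{-almost surely}.$$

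*Proof.* Let $g$ run through a countable convergence determining family of bounded Lipschitz functions. By (2.2) and the assumption on $\tau$, the functions $f_m(\theta)=\int g\,dH_m(\theta)$ satisfy the conditions of Lemma 4.6. Now apply Proposition 3.2. □

## 5 Fat tails and very long resamples

In the remaining regime the outer estimator fluctuates on a much coarser scale than the inner estimator can resolve. It then passes through a sparse grid of bad parameters again and again.

Throughout this section the outer estimator consists of any consistent estimator of $\mu$ and the sample covariance $\hat\Sigma_S$ with divisor $S$. We assume that

$$c=\infty,\qquad\text{or}\qquad c>0\ \text{ and }\ \mathbf E|R_1|^4=\infty.\tag{5.1}$$

### 5.1 Fluctuations of the sample variance

Put $\tau(r,C)=\log C_{11}$, $\xi_S=\tau(\hat\theta_S)-\tau(\theta)$ and $\underline m_S=\min_{S'\ge S}m_{S'}$. The law of the sequence $(\xi_S)$ does not depend on $\theta$, and $\xi_S\to0$ almost surely.

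**Proposition 5.1.** *Under (5.1) there are $\gamma>0$ and numbers $p_S\to0$ with $Sp_S\to\infty$ and $\sqrt{\underline m_S}\,p_S\to\infty$ such that, for all large $S$ and all $\theta$,*

$$\mathbf P_\theta\Big(\operatorname{dist}\big(\tau(\hat\theta_{S'}),\,p_S\mathbb Z\big)\le1/S\ \text{ for some }S\le S'\le2S\Big)\ge\gamma .$$

*Proof.* Since $S\hat\Sigma_{S,11}$ is nondecreasing in $S$, we have $\xi_{S+1}\ge\xi_S-1/S$. The event in question therefore occurs whenever $\xi_S-\xi_{2S}\ge p_S$.

Let $Z_s=(R_{s,1}-\mu_1)^2/\Sigma_{11}$. From $e^{\xi_S}=S^{-1}\sum_{s\le S}Z_s+O_P(1/S)$ we get

$$\sqrt S(\xi_S-\xi_{2S})=(1+o_P(1))D_S+o_P(1),\qquad D_S=\frac1{2\sqrt S}\sum_{s\le S}(Z_s-Z_{S+s}).$$

If $\mathbf E|R_1|^4<\infty$, then $c=\infty$ and $D_S$ has a nondegenerate normal limit. We may take $p_S=S^{-1/2}$.

Otherwise $\mathbf EZ_1^2=\infty$ by ellipticity. Esseen's inequality [6] states that a sum of $S$ i.i.d. variables, with symmetrized summand $\tilde Z$, falls into a given interval of length $t$ with probability at most a universal constant times $t\,(S\,\mathbf E\min(\tilde Z^2,t^2))^{-1/2}$. Taking for $t$ a fixed multiple of $\sqrt S$ shows that $|D_S|\to\infty$ in probability. As $D_S$ is symmetric, there are $K_S\to\infty$ with $K_S=o(\sqrt S)$ and $\mathbf P(D_S\ge2K_S)\to1/2$. We take $p_S=K_S/\sqrt S$. □

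### 5.2 Inconsistency in almost every market

**Theorem 5.2.** *Let the outer estimator use the sample covariance and let (5.1) hold. Then there is an inner estimator such that, in almost every market $\theta$, the sequence $x_{re,S}$ $\mathbf P_\theta$-almost surely fails to converge to $x^*(\theta)$.*

*Proof.* As $X$ is uncountable, we can fix $x^\dagger\in X$ such that $\{\theta:x^*(\theta)=x^\dagger\}$ is a null set. We construct events $A_m$ for Lemma 4.1.

*Step 1: Two statistics.* Let

$$V_m=\frac2{\lfloor m/2\rfloor}\sum_{i\le m/2}\log|Y_{2i,1}-Y_{2i-1,1}|-v_0 ,$$

where the constant $v_0$ makes $V_m$ unbiased for $\tau(\theta)$. By Assumption 2.2 the differences have a bounded density, and they have finite variance. So $V_m-\tau(\theta)$, whose law under $\mathbf Q_\theta$ does not depend on $\theta$, has variance $O(1/m)$.

The ratio $(Y_{1,1}-Y_{2,1})/(Y_{3,1}-Y_{4,1})$ has a continuous distribution function which does not depend on $\theta$. Applying this function to the ratio gives a statistic $U$ which is uniform on $(0,1)$ under every $\mathbf Q_\theta$.

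*Step 2: The events.* Put $S_0=w_0=1$. For $j\ge1$ choose $S_j$ recursively so large that $l_j=\underline m_{S_j}$ and $w_j=2^{-j}p_{S_j}$ satisfy

1. $l_j\ge4$, and $l_j>m_S$ for all $S\le2S_{j-1}$;
2. $1/S_j\le w_j\le w_{j-1}/2$;
3. $\mathbf Q_\theta(|V_{l_j}-\tau(\theta)|>w_j)\le2^{-j}$ for all $\theta$;
4. $\mathbf P_\theta(\sup_{S\ge S_j}|\xi_S|>w_{j-1}/2)\le2^{-j}$ for all $\theta$.

This is possible by Step 1 and the properties of $p_S$. For $y\in\mathbb R$ define

$$\Delta_j(y)=\operatorname{dist}(y,p_{S_j}\mathbb Z)/w_j,\qquad N_j(y)=\#\{1\le i<j:\Delta_i(y)<4\}.$$

Let $A_m=\emptyset$ for $m<l_1$, and

$$A_m=\Big\{\Delta_j(V_{l_j})\le2,\quad U\le\frac1{1+N_j(V_{l_j})}\Big\}\qquad\text{for }l_j\le m<l_{j+1}.$$

*Step 3: The events occur finitely often.* Fix any $\theta$ and let $y=\tau(\theta)$. By condition 3, $\mathbf Q_\theta$-almost surely $|V_{l_j}-y|\le w_j$ for large $j$. If $\Delta_j(y)\ge4$ for all large $j$, the first requirement in $A_m$ eventually fails. Otherwise $y$ lies in infinitely many of the open sets $\{\Delta_i<4\}$. Then $V_{l_j}\to y$ implies $N_j(V_{l_j})\to\infty$, and the second requirement eventually fails because $U>0$. Thus Lemma 4.1 provides an inner estimator.

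*Step 4: Resampling produces the events infinitely often.* Within any bounded interval, $\{\Delta_i<5\}$ has measure $O(2^{-i})$. Hence for almost every $\theta$, with $y=\tau(\theta)$, the number $N=\#\{i:\Delta_i(y)<5\}$ is finite. Fix such a market with $x^*(\theta)\ne x^\dagger$.

Let $E_j$ be the event that $\Delta_j(\tau(\hat\theta_S))\le1$ for some $S_j\le S\le2S_j$. By Proposition 5.1 and condition 2, $\mathbf P_\theta(E_j)\ge\gamma$ for large $j$. So infinitely many $E_j$ occur with positive probability. This event is invariant under finite permutations of the returns, and by the Hewitt–Savage law it has probability one. By condition 4, almost surely also $|\xi_S|\le w_{j-1}/2$ for all $S\ge S_j$ once $j$ is large.

Take a path with both properties, a large $j$ for which $E_j$ occurs, and a corresponding $S$. By condition 1, $l_j\le m_S<l_{j+1}$. Under $\mathbf Q_{\hat\theta_S}$ we have $|V_{l_j}-\tau(\hat\theta_S)|\le w_j$ with probability at least $1-2^{-j}$. In that case $\Delta_j(V_{l_j})\le2$ and $|V_{l_j}-y|\le w_{j-1}$. Since the $w_i$ decrease, the latter implies $N_j(V_{l_j})\le N$. Consequently

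$$\mathbf Q_{\hat\theta_S}(A_{m_S})\ge\frac1{1+N}-2^{-j}.$$

Lemma 4.1 now gives

$$\limsup_{S\to\infty}|x_{re,S}-x^*(\theta)|\ge\frac{|x^\dagger-x^*(\theta)|}{1+N}>0 .\qquad\square$$

**Corollary 5.3.** *Let the outer estimator consist of sample mean and sample covariance, and let $0<c<\infty$. Then every inner estimator yields a consistent resampled portfolio in almost every market if and only if the returns have finite fourth moments.*

*Proof.* Combine Theorems 4.5 and 5.2. □

## 6 Summary

For regular resampling distributions and asymptotically linear outer estimators, we have identified the efficiency of the outer estimator as the critical ratio of simulated to historical sample length. Below it, resampling preserves the consistency of every inner estimator. For larger finite ratios it is guaranteed to do so only in almost every market. With the sample covariance, even this guarantee is lost if the ratio is infinite, or if it is positive and fourth moments do not exist.

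The negative results concern the whole class of inner estimators admitted in [16]. They rely on constructed estimators and do not affect locally uniformly consistent ones. The boundary case $c=c^*$ has been decided only for normal returns with normal resampling, maximum likelihood estimation and $m_S=S$. It remains open how fast $m_S/S$ may approach $c^*$ from below without losing consistency.
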